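# A short convergence proof for the two-dimensional greedy randomized Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof that the two-dimensional greedy randomized Kaczmarz method of Li, Xiao and Zhang converges linearly for every consistent linear system. The proof combines the Pythagorean theorem with Chebyshev's sum inequality. It uses neither the value of the greedy threshold nor the choice of the second working row. The original theorem is false as printed, since it omits a condition on the initial vector and a condition on the smallest nonzero singular value. Our estimate needs no singular value condition. It implies the original bounds wherever their original derivation is valid, and also in a wider range. For rows of unit length, exact examples show that both this range and our rate are optimal up to an asymptotic factor of two.

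**Key words.** Two-dimensional; Greedy randomized Kaczmarz method; Chebyshev's sum inequality; Linear convergence

## 1. Introduction

Let $A\in\mathbb C^{m\times n}$ and $\mathbf b\in\mathbb C^m$ be such that the system

$$A\mathbf x=\mathbf b \tag{1.1}$$

is consistent. The Kaczmarz method [1] solves Eq. (1.1) by projecting onto its equations one at a time. Strohmer and Vershynin [2] obtained a linear rate in expectation by drawing the equations at random. Bai and Wu [3] then introduced the greedy randomized Kaczmarz (GRK) method, which draws only among equations whose normalized residuals reach a threshold. Projections onto two equations at once were studied by Needell and Ward [4] and by Wu [5]. Recently, Li, Xiao and Zhang [6] combined these ideas in the two-dimensional greedy randomized Kaczmarz (TGRK) method. Its convergence theorem [6, Theorem 3.10] is our subject.

The only earlier proof of that theorem known to us is the one in [6], which follows the plan of [3]. It expands the two-row projector, bounds the progress of a step by a product of two residuals, and bounds both residuals by the threshold. It then estimates the threshold from below. For GRK, Su, Han, Zeng and Xie [7] reduced this plan to a short deterministic argument. The TGRK threshold, however, ignores the largest normalized residual and can be arbitrarily small relative to the error. The lower bound for it in [6] can even be negative, and squaring that bound leads to false estimates.

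We avoid estimating the threshold. After division by the row norm, the probability of selecting a row is a nondecreasing function of the distance to its hyperplane, whatever the threshold is. Hence the expected squared distance is at least a weighted mean of the squared distances, and that mean is easy to bound.

The comparison is Chebyshev's sum inequality [8, Section 2.17], whose one-line proof we include. Related comparisons are known for other Kaczmarz methods. De Loera, Haddock and Needell [9, Lemma 2] used a form of this inequality for the sampling Kaczmarz–Motzkin method, and Gower et al. [10] analyzed proportional and thresholded sampling. The closest result is due to Steinerberger [11]. For unit rows and no threshold, he showed by Hölder's inequality that sampling proportionally to a power of the residual attains at least the rate of [2]. Our contribution is to observe that such a comparison survives the TGRK threshold and unequal row norms, so that it replaces all the projector and threshold computations of [6].

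Section 2 fixes the notation and recalls the method. Section 3 contains the proof and derives the bounds of [6]. Section 4 shows by examples why those bounds need correction, and Section 5 summarizes the results.

## 2. Preliminaries

We assume that $m\ge2$ and that the rows $\mathbf a_i$ of $A$ are nonzero. Let $\sigma$ be the smallest nonzero singular value of $A$, written $\sqrt{\lambda_{min}(A^*A)}$ in [6], and put

$$w_i=\|\mathbf a_i\|_2,\qquad \rho=\max_i w_i,\qquad W=\|A\|_{2,1}=\sum_i w_i,\qquad \Omega=W-\min_i w_i .$$

We write $y_+=\max\{y,0\}$, and $\mathbb E_k$ for the expectation conditioned on the first $k$ iterations. For an initial vector $\mathbf x_0$, define

$$\mathbf x_\star=A^\dagger\mathbf b+(I-A^\dagger A)\mathbf x_0,\qquad \overline{\mathbf x}_k=\mathbf x_k-\mathbf x_\star .$$

As in [7], $\mathbf x_\star$ is the solution nearest to $\mathbf x_0$. It is the least-norm solution $A^\dagger\mathbf b$ exactly when $\mathbf x_0\in\operatorname{range}(A^*)$. This covers $\mathbf x_0=0$, and every $\mathbf x_0$ if $A$ has full column rank. At iteration $k$ we abbreviate

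$$\mathbf r=\mathbf b-A\mathbf x_k=-A\overline{\mathbf x}_k,\qquad d_i=|r_i|/w_i .$$

Given indices $i_k,j_k$, let $\mathcal K=\operatorname{span}\{\mathbf a_{i_k}^*,\mathbf a_{j_k}^*\}$. The *two-dimensional Kaczmarz step* returns the point $\mathbf x_{k+1}\in\mathbf x_k+\mathcal K$ that satisfies equations $i_k$ and $j_k$. For parallel rows it is the ordinary Kaczmarz step.

By definition, $\overline{\mathbf x}_k-\overline{\mathbf x}_{k+1}\in\mathcal K$ and $\overline{\mathbf x}_{k+1}\perp\mathcal K$. Thus $\overline{\mathbf x}_{k+1}=(I-P)\overline{\mathbf x}_k$, where $P$ is the orthogonal projector onto $\mathcal K$. Since $\mathcal K$ contains the unit vector $\mathbf a_{i_k}^*/w_{i_k}$, we have

$$\|\overline{\mathbf x}_{k+1}\|_2^2=\|\overline{\mathbf x}_k\|_2^2-\|P\overline{\mathbf x}_k\|_2^2\le\|\overline{\mathbf x}_k\|_2^2-d_{i_k}^2 . \tag{2.1}$$

Moreover, $\overline{\mathbf x}_0=A^\dagger(A\mathbf x_0-\mathbf b)$ and all the increments lie in $\operatorname{range}(A^*)$. So does $\overline{\mathbf x}_k$, and therefore

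$$\|\mathbf r\|_2\ge\sigma\|\overline{\mathbf x}_k\|_2 . \tag{2.2}$$

**Algorithm 2.1** (TGRK [6, Algorithm 3.4]). For $k=0,1,2,\dots$, set $\mathbf x_{k+1}=\mathbf x_k$ if $\mathbf r=0$. Otherwise:

1. Choose $i_{\max}$ maximizing $d_i$, put $\rho_k=w_{i_{\max}}$, and compute
$$\tau_k=\frac12\left(\max_{i\ne i_{\max}}d_i+\frac{\|\mathbf r\|_1-|r_{i_{\max}}|}{W-\rho_k}\right).$$
2. Form $\mathcal U_k=\{i: d_i\ge\tau_k\}$.
3. Draw $i_k$ and $j_k$ independently from $\mathcal U_k$, with probabilities proportional to $|r_i|$.
4. Obtain $\mathbf x_{k+1}$ by the two-dimensional Kaczmarz step.

Here $\tau_k$ is the threshold $\epsilon_k(\|\mathbf r\|_1-\varrho_k)$ of [6], multiplied out. The second term in its parentheses is a weighted mean of the $d_i$ with $i\ne i_{\max}$. Hence $i_{\max}\in\mathcal U_k$, and line 3 is well defined.

## 3. Convergence of two-dimensional Kaczmarz-type methods

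We first prove the convergence theorem for TGRK and then deduce the bounds stated in [6]. The last subsection treats two companion methods and is not needed for the main result.

### 3.1. The greedy randomized method

**Theorem 3.1.** *For any initial vector $\mathbf x_0$, the iterates of Algorithm 2.1 converge to $\mathbf x_\star$ in mean square. With $\Omega_0=W$ and $\Omega_k=\Omega$ for $k\ge1$, they satisfy*

$$\mathbb E_k\|\overline{\mathbf x}_{k+1}\|_2^2\le\left(1-\frac{\sigma^2}{\rho\,\Omega_k}\right)\|\overline{\mathbf x}_k\|_2^2,\qquad k\ge0, \tag{3.1}$$

*and consequently*

$$\mathbb E\|\overline{\mathbf x}_{k+1}\|_2^2\le\left(1-\frac{\sigma^2}{\rho\,\Omega}\right)_+^{k}\left(1-\frac{\sigma^2}{\rho W}\right)\|\overline{\mathbf x}_0\|_2^2 . \tag{3.2}$$

*Proof.* By (2.2), we may assume $\mathbf r\ne0$. All sums below run over the indices with $r_i\ne0$. For $k\ge1$ the previous step gives $r_{i_{k-1}}=0$, so $\sum w_i\le\Omega_k$ for every $k$. Define $t>0$ by

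$$\sum w_i\,(d_i^2-t^2)=0 . \tag{3.3}$$

The probability that $i_k=i$ has the form $w_if(d_i)$, where $f(y)=0$ for $y<\tau_k$ and $f(y)=cy$ for $y\ge\tau_k$, with a normalizing constant $c>0$. As $f$ is nondecreasing, (3.3) gives

$$\mathbb E_k\,d_{i_k}^2-t^2=\sum w_if(d_i)(d_i^2-t^2)=\sum w_i\bigl(f(d_i)-f(t)\bigr)(d_i^2-t^2)\ge0 .$$

Since $w_id_i^2\ge|r_i|^2/\rho$, it follows from (2.2) that

$$\mathbb E_k\,d_{i_k}^2\ge t^2=\frac{\sum w_id_i^2}{\sum w_i}\ge\frac{\|\mathbf r\|_2^2}{\rho\,\Omega_k}\ge\frac{\sigma^2}{\rho\,\Omega_k}\|\overline{\mathbf x}_k\|_2^2 .$$

Now (2.1) yields (3.1). Taking full expectations and iterating yields (3.2), and hence convergence. $\square$

**Remark 3.2.** The proof applies to every threshold in $[0,\max_i d_i]$ and every rule for choosing $j_k$. In particular, $j_k$ may be redrawn when the two rows are parallel.

### 3.2. The bounds of Li, Xiao and Zhang

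Define

$$\alpha(s)=\frac{\sigma-s}{W-s},\qquad \beta(s)=\frac12\left(\frac{\sigma-s}{\Omega-s}+\frac{\sigma-s}{W-s}\right).$$

Theorem 3.10 of [6] asserts convergence to $A^\dagger\mathbf b$ from every $\mathbf x_0$, together with the bounds

$$\mathbb E\|\overline{\mathbf x}_1\|_2^2\le\bigl(1-\alpha(\rho_0)^2\bigr)\|\overline{\mathbf x}_0\|_2^2, \tag{3.4}$$

$$\mathbb E_k\|\overline{\mathbf x}_{k+1}\|_2^2\le\bigl(1-\beta(\rho_k)^2\bigr)\|\overline{\mathbf x}_k\|_2^2,\qquad k\ge1, \tag{3.5}$$

$$\mathbb E\|\overline{\mathbf x}_{k+1}\|_2^2\le\bigl(1-\beta(\rho)^2\bigr)^k\bigl(1-\alpha(\rho)^2\bigr)\|\overline{\mathbf x}_0\|_2^2 . \tag{3.6}$$

Two corrections are necessary. First, no step changes the component of $\mathbf x_0$ in the null space of $A$. The limit is therefore $A^\dagger\mathbf b$ only if $\mathbf x_0\in\operatorname{range}(A^*)$, and in general the error must be measured from our $\mathbf x_\star$.

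Second, the proof in [6] ends by squaring the inequality

$$\|\mathbf r\|_1-|r_{i_{\max}}|\ge(\sigma-\rho_k)\|\overline{\mathbf x}_k\|_2 ,$$

which is justified only for $\rho_k\le\sigma$. For matrices of full row rank we have $\sigma\le\min_i w_i$, so that argument gives no contraction at all. Without some restriction, all three bounds are false (Example 4.1).

For $m=2$ we have $\Omega=\rho$, and $\beta(\rho)$ is undefined. We therefore take $m\ge3$. Then $\Omega\ge\rho+\min_i w_i$, so

$$\sigma^2\le\|A\|_F^2\le\rho W=\rho\,\Omega+\rho\min_i w_i\le\Omega^2 . \tag{3.7}$$

**Corollary 3.3.** *Let $m\ge3$. Each of (3.4), (3.5) and (3.6) holds as written whenever its argument $s$, namely $\rho_0$, $\rho_k$ or $\rho$, satisfies*

$$s\le\sigma\sqrt{\Omega/\rho}. \tag{3.8}$$

*This includes every case with $s\le\sigma$. With $(\sigma-s)_+$ in place of $\sigma-s$, all three bounds hold without restriction.*

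*Proof.* Let $L\in\{\Omega,W\}$ and $q=\min\{1,\sigma/\sqrt{\rho L}\}$. Since $s\le\rho<L$, we have $qs\le\min\{s,\sigma\}$. By (3.7) and (3.8), we have $qL\ge\max\{s,\sigma\}$. Thus both $s$ and $\sigma$ lie in $[qs,qL]$, and $|\sigma-s|\le q(L-s)$. As $\Omega\le W$, this gives

$$\alpha(s)^2\le\frac{\sigma^2}{\rho W},\qquad \beta(s)^2\le\min\left\{1,\frac{\sigma^2}{\rho\,\Omega}\right\},$$

and the bounds follow from Theorem 3.1. If $s>\sigma$, the versions with positive parts say only that the error does not increase, which follows from (2.1). $\square$

**Remark 3.4.** For $s\le\sigma$ we have $\beta(s)^2\le\sigma^2/\Omega^2$. Thus, wherever the derivation in [6] is valid, the decrease guaranteed by (3.1) is at least $\Omega/\rho$ times the decrease in (3.5). For rows of equal length this ratio is $m-1$.

### 3.3. The randomized and semi-randomized methods

For completeness, we record that [6, Theorems 3.4 and 3.11] also follow quickly from Section 2. These two arguments are not new. The first is the computation of [6] in matrix form, and is the two-row case of volume sampling [12, 13]. The second is the classical estimate for the maximal-distance rule; see [14, 15].

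**Theorem 3.5.** *Let $\{\mathbf x_k\}$ be generated by two-dimensional Kaczmarz steps.*

*(i) Suppose that $\operatorname{rank}A\ge2$ and that the ordered pair $(i,j)$ is drawn with probability $c_{ij}/Z$, where $c_{ij}=w_i^2w_j^2-|\mathbf a_i\mathbf a_j^*|^2$ and $Z=\|A\|_F^4-\|AA^*\|_F^2$. Then*

$$\mathbb E_k\|\overline{\mathbf x}_{k+1}\|_2^2\le\left(1-\frac{2\sigma^2(\|A\|_F^2-\|A\|_2^2)}{Z}\right)\|\overline{\mathbf x}_k\|_2^2 .$$

*(ii) Suppose that $m\ge3$ and $i_k=i_{\max}$. Then*

$$\|\overline{\mathbf x}_{k+1}\|_2^2\le\left(1-\frac{\sigma^2}{\|A\|_F^2}\right)\|\overline{\mathbf x}_k\|_2^2\le\left(1-\frac{\sigma^2-\rho_k^2}{\Omega^2-\rho_k^2}\right)\|\overline{\mathbf x}_k\|_2^2 .$$

*Proof.* (i) Put $H_i=\mathbf a_i^*\mathbf a_i$. The projector for the pair $(i,j)$ satisfies

$$c_{ij}P=w_j^2H_i+w_i^2H_j-H_iH_j-H_jH_i ,$$

because both sides multiply $\mathbf a_i^*$ and $\mathbf a_j^*$ by $c_{ij}$ and vanish on their orthogonal complement. Summing over all pairs gives

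$$\mathbb E_kP=\frac2Z\,A^*A\bigl(\|A\|_F^2I-A^*A\bigr).$$

On $\operatorname{range}(A^*)$, the eigenvalues of this matrix are at least $2\sigma^2(\|A\|_F^2-\|A\|_2^2)/Z$. The equality in (2.1) now gives the claim.

(ii) We have $\|\mathbf r\|_2^2=\sum_i w_i^2d_i^2\le\|A\|_F^2\,d_{i_k}^2$, so (2.1) and (2.2) give the first inequality. The second holds because, by (3.7),

$$\frac{\sigma^2}{\|A\|_F^2}\ge\frac{\sigma^2}{\Omega^2}\ge\frac{\sigma^2-\rho_k^2}{\Omega^2-\rho_k^2}.\qquad\square$$

## 4. Examples

The following examples concern Algorithm 2.1 and are computed exactly. In each of them $A$ is invertible and $\mathbf b=0$, so $\mathbf x_\star=A^\dagger\mathbf b=0$.

**Example 4.1** (the unrestricted bounds are false). Let $A=\operatorname{diag}(5,1,1,1)$ and $\mathbf x_0=(2,1,1,1)^T$. Then

$$\sigma=1,\quad \rho_0=\rho=5,\quad \Omega=7,\quad W=8,\quad \alpha(5)=-\tfrac43,\quad \beta(5)=-\tfrac53 .$$

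The right-hand sides of (3.4), and of (3.6) with $k=0$, are negative. Moreover, $\tau_0=1$, so the pair $(2,3)$ is drawn with positive probability. It gives $\mathbf x_1=(2,0,0,1)^T$ and $\rho_1=5$. The right-hand side of (3.5) with $k=1$ is then negative as well.

**Example 4.2** (sharpness). Let $m\ge3$, $0<\sigma<1$ and $c=(1-\sigma^2)/(m-1)$. With $\mathbf 1$ the vector of ones, take

$$A=\bigl((1+c)I-c\,\mathbf 1\mathbf 1^T\bigr)^{1/2},\qquad \mathbf x_0=\mathbf 1 .$$

The rows have length one and pairwise inner products $-c$. The singular values are $\sqrt{1+c}$ and $\sigma$, and $A\mathbf 1=\sigma\mathbf 1$. For distinct indices $i,j$,

$$P\mathbf 1=\frac{\sigma}{1-c}(\mathbf a_i^*+\mathbf a_j^*),\qquad \|P\mathbf 1\|_2^2=\frac{2\sigma^2}{1-c},$$

while $\|P\mathbf 1\|_2^2=\sigma^2$ for equal indices. Hence every outcome satisfies

$$\|\overline{\mathbf x}_1\|_2^2\ge\left(1-\frac{2\sigma^2}{(1-c)m}\right)\|\overline{\mathbf x}_0\|_2^2 . \tag{4.1}$$

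Theorem 3.1 guarantees the relative decrease $\sigma^2/m$ at this step. By (4.1), this cannot be improved by more than the factor $2/(1-c)$, which tends to $2$ as $m\to\infty$.

Now put $\sigma^2=\gamma/m$ with fixed $0<\gamma<1/2$. The relative decrease is at most $(2\gamma+o(1))/m^2$, whereas (3.4) claims at least $(1+o(1))/m^2$. Thus (3.4), and with it (3.6), fails for large $m$. For unit rows, condition (3.8) reads $\sigma^2\ge1/(m-1)$. It therefore cannot be relaxed by more than an asymptotic factor of two in $\sigma^2$.

**Example 4.3** (the threshold alone is insufficient). Let $A=I_3$ and $\mathbf x_0=(1,\delta,\delta)^T$ with $0<\delta<1$. Then $\tau_0=\delta$ and $\mathcal U_0=\{1,2,3\}$. The pair $(2,3)$ reduces the squared error only from $1+2\delta^2$ to $1$. Letting $\delta\to0$ shows that no one-step factor below $1$, depending only on $A$, holds for all admissible pairs. In particular, the deterministic GRK estimate of [7] does not carry over to TGRK.

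## 5. Conclusions

We have proved the convergence of TGRK from the monotonicity of its sampling rule. In summary:

- The Pythagorean theorem and one sum of nonnegative terms give a linear rate for every consistent system. No formula for the two-row update and no estimate of the threshold is needed.
- The three bounds of [6, Theorem 3.10] follow under condition (3.8), which is weaker than the condition implicit in their original proof.
- Those bounds are false without a restriction. For unit rows, condition (3.8) and the one-step estimate (3.1) are optimal up to an asymptotic factor of two.
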